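\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Pontryagin maximum principle for nonlinear fractional optimal control problems with free terminal state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the maximum principle of Ali, Pereira and Gama for Caputo control systems with free terminal state. As in their work, the terminal cost is continuously differentiable, and the dynamics are bounded, continuous in time and control, and Lipschitz and continuously differentiable in the state. We make one needle variation on each cell of a partition of the time interval and add the resulting inequalities. The sum of the errors tends to zero by dominated convergence, for every order $\alpha>0$. The transversality condition is proved in its known corrected form, and the pointwise form of the maximum condition is proved for measurable control set maps. A scalar example shows that the original statement needs both amendments.
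\end{abstract}

\end{frontmatter}

\section{Introduction}

In a fractional optimal control problem (FOCP), the state obeys a differential equation whose order $\alpha$ need not be an integer, and so it retains a memory of its past. Ali, Pereira and Gama \cite[Theorem 3.1]{APG} stated a Pontryagin maximum principle for the basic nonlinear problem of this kind. It has Caputo dynamics, a given initial state, a free terminal state, and a control set which may be nonconvex and may vary in time. The main obstacle to a proof is a mismatch of scales. When $\alpha<1$, changing the control on an interval of length $\varepsilon$ near an interior time (a needle variation) changes the cost by $O(\varepsilon)$, but it can move the trajectory by an amount of order $\varepsilon^\alpha$. A linearization error $o(\varepsilon^\alpha)$ therefore cannot be discarded.

\medskip

Necessary conditions for FOCPs were studied earlier by Agrawal \cite{Agrawal} and, for Riemann--Liouville dynamics, by Kamocki \cite{Kamocki}. Later work overcomes the obstacle in three ways. Bergounioux and Bourdin \cite{BB} differentiate the trajectory with respect to the width of the needle, which leads to a variational equation with a singular solution; see also \cite{NT}. Lin and Yong \cite{LY} treat singular Volterra equations by combining spike variations with a convexity theorem of Lyapunov type. The third way, which is the most elementary and the closest to ours, is the increment method of Rozonoer \cite{Rozonoer}, adapted to Caputo systems by Yusubov and Mahmudov \cite{YM1,YM2} and by Gasimov and Mahmudov \cite{GM}. It expresses the change of cost through an adjoint integral equation. As carried out in \cite{GM}, it then estimates the trajectory separately on the needle and after it, where the bound is singular, and shrinks the needle to a Lebesgue point. These papers also cover endpoint constraints, delays or second order conditions, which we do not consider.

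\medskip

Our proof avoids the fine analysis of an individual needle. We cut the time interval into $N$ cells and make a separate needle variation on each. The resulting displacements $d_1,\dots,d_N$ of the trajectory satisfy
$$\max_j|d_j(t)|\to0\qquad\mbox{and}\qquad\sum_j|d_j(t)|\le B,$$
with $B$ independent of $t$ and $N$. Both facts follow from a Gronwall inequality with a \emph{constant} free term, the second because the indicator functions of the cells add up to $1$. Errors of size $o(|d_j|)$ then have a sum which tends to zero, and adding the $N$ optimality inequalities gives the maximum principle. The argument needs no variational equation, transition matrix, singular pointwise estimate, Lebesgue point or convexity theorem. The only bound it needs on the adjoint variable is integrability, and it is the same for all $\alpha>0$.

The increment formula is taken from the method just described, and the weighted norm in Lemma 2.1 is due to Bielecki \cite{Bielecki}. To our recollection, needles on the cells of a partition also occur in the numerical method of Lyubushin \cite{Lyubushin}, where one favorable cell is selected. Our contribution is the use of the sum over all cells to dispose of the fractional remainders.

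\medskip

The statement in \cite{APG} needs two amendments. First, its terminal condition $p(t_f)=\nabla g(x^*(t_f))$ is false if $p$ is to be continuous at $t_f$, and is no restriction if $p(t_f)$ is merely an assigned value. We prove the corrected condition, whose form for $\alpha\le1$ is known \cite{BB,NT}. Second, maximization over the whole control set at almost every time can fail if that set does not depend measurably on time. Under the hypotheses of \cite{APG} alone we prove the maximum condition against every admissible control, and we deduce the pointwise form when the control set map is measurable.

\medskip

Section~\ref{sec:prelim} collects the notation and one standard lemma. The theorem is stated and proved in Section~\ref{sec:mp}. Section~\ref{sec:example} contains the example which explains the two amendments, and Section~\ref{sec:conclusion} gives some closing comments.

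\section{Preliminaries from fractional calculus}\label{sec:prelim}

Functions of time are defined on $[t_0,t_f]$, and $T=t_f-t_0>0$. Integrals without limits are taken over this interval, and measurability refers to Lebesgue measure. Vectors, including gradients, are columns, and $|\cdot|$ is the Euclidean norm or the associated operator norm. For background we refer to \cite{KST}.

\medskip

\noindent\textbf{Definition 2.1}. For $\alpha>0$ and $s>0$, put $k_\alpha(s)=s^{\alpha-1}/\Gamma(\alpha)$. The left and right Riemann--Liouville integrals of $w\in L^1$ are
$$I_+^\alpha w(t)=\int_{t_0}^tk_\alpha(t-s)w(s)\,ds,\qquad I_-^\alpha w(t)=\int_t^{t_f}k_\alpha(s-t)w(s)\,ds,$$
and $I_\pm^0$ is the identity.

\medskip

Since $k_\alpha\in L^1(0,T)$, these operators map $L^1$ into $L^1$, and they map bounded measurable functions to continuous ones. Fubini's theorem gives
\begin{equation}
\int q^\top I_+^\alpha w\,dt=\int(I_-^\alpha q)^\top w\,dt,\qquad q\in L^1,\ w\in L^\infty.\label{fubini}
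\end{equation}
Together with Euler's beta integral it also gives, for $\beta\ge0$,
\begin{equation}
I_-^\beta I_-^\alpha=I_-^{\alpha+\beta},\qquad I_-^\beta[k_\alpha(t_f-\cdot)]=k_{\alpha+\beta}(t_f-\cdot).\label{semigroup}
\end{equation}

\noindent\textbf{Definition 2.2}. Let $\ell=\lceil\alpha\rceil$. Suppose that $p\in L^1$ and that $I_-^{\ell-\alpha}p$ has a representative of class $C^{\ell-1}$ whose derivative of order $\ell-1$ is absolutely continuous. Using this representative, define the right Riemann--Liouville derivatives
$$D_-^{\alpha-1}p=\Big(-\frac{d}{dt}\Big)^{\ell-1}I_-^{\ell-\alpha}p,\qquad D_-^\alpha p=-\frac{d}{dt}D_-^{\alpha-1}p.$$
In particular, $D_-^{\alpha-1}p=I_-^{1-\alpha}p$ when $0<\alpha\le1$.

\medskip

\noindent\textbf{Definition 2.3}. For $w\in L^\infty$, the Caputo equation ${}^C\!D_+^\alpha x=w$ with $x(t_0)=x_0$ is understood in its usual integral form
$$x=\eta+I_+^\alpha w,$$
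where $\eta$ is the polynomial of degree less than $\lceil\alpha\rceil$ which carries the initial data. Thus $\eta\equiv x_0$ if $\alpha\le1$. If $\alpha>1$, then $\eta$ also records the initial derivatives of $x$.

\medskip

\noindent\textbf{Lemma 2.1}. Let $\alpha,K>0$, and put $\lambda=(2K)^{1/\alpha}$ and $C=2e^{\lambda T}$.
\begin{itemize}
\item[(a)] If $\eta$ is continuous and $F(t,x)$ is bounded, measurable in $t$ and $K$-Lipschitz in $x$, then $x=\eta+I_+^\alpha F(\cdot,x)$ has a unique continuous solution.
\item[(b)] If $b\in L^1$ and $A$ is a measurable matrix function with $|A|\le K$, then $p=b+I_-^\alpha(A^\top p)$ has a unique solution in $L^1$.
\item[(c)] If $z\ge0$ is continuous and $z\le c+KI_+^\alpha z$ for a constant $c\ge0$, then $z\le Cc$.
\end{itemize}

\noindent\textbf{Proof of Lemma 2.1}

\smallskip

\noindent Let $\varphi(t)=e^{\lambda(t-t_0)}$. Since $\int_0^\infty k_\alpha(s)e^{-\lambda s}ds=\lambda^{-\alpha}$, we have
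$$KI_+^\alpha\varphi\le\varphi/2.$$
Hence the right side of the equation in (a) is a contraction of the space of continuous functions with the norm $\|x\|=\max(|x|/\varphi)$. By (\ref{fubini}), the right side in (b) is a contraction of $L^1$ with the norm $\int\varphi|p|\,dt$. Banach's fixed point theorem proves (a) and (b). In (c) we obtain $\|z\|\le c+\|z\|/2$, so $z\le2c\varphi\le Cc$. \hfill$\square$

\medskip

A set valued map $\Omega$ from $[t_0,t_f]$ to $\mathbb R^m$ is called \emph{measurable} if $\{t:\Omega(t)\cap O\ne\emptyset\}$ is measurable for each open set $O$. The following classical fact is used only in the last lines of the main proof. For a constant map it is just the separability of subsets of $\mathbb R^m$.

\medskip

\noindent\textbf{Theorem 2.1} (Castaing representation, see \cite[Theorem 14.5]{RW}). If $\Omega$ is measurable and has nonempty closed values, then there are measurable functions $v_1,v_2,\dots$ such that $\Omega(t)$ is the closure of $\{v_i(t):i\ge1\}$ for every $t$.

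\section{The control problem and its Maximum Principle}\label{sec:mp}

Let $g:\mathbb R^n\to\mathbb R$ and $f:[t_0,t_f]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. Let $\mathcal U$ be the set of measurable functions $u$ with $u(t)\in\Omega(t)$ for all $t$. The problem of \cite{APG} is
\begin{align*}
(P)\quad\mbox{Minimize}\quad&g(x(t_f))\\
\mbox{subject to}\quad&{}^C\!D_+^\alpha x(t)=f(t,x(t),u(t))\quad\mbox{a.e.},\\
&x(t_0)=x_0,\qquad u\in\mathcal U.
\end{align*}
A cost of the form $I_+^\alpha[L(\cdot,x,u)](t_f)$ is brought to this form by adjoining the state component $I_+^\alpha[L(\cdot,x,u)]$. When $\alpha>1$, the initial derivatives may be either prescribed or free, since we compare the optimal trajectory only with trajectories having the same polynomial $\eta$.

The hypotheses are those of \cite{APG}.
\begin{itemize}
\item[(H1)] $g$ is of class $C^1$.
\item[(H2)] There is $K>0$ such that $f(t,\cdot,u)$ is $K$-Lipschitz and of class $C^1$ whenever $u\in\Omega(t)$.
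\item[(H3)] $f(\cdot,x,\cdot)$ is continuous for each $x$.
\item[(H4)] Each set $\Omega(t)$ is compact.
\item[(H5)] There is $M>0$ such that $|f(t,x,u)|\le M$ for all $t$, $x$ and $u\in\Omega(t)$.
\end{itemize}
For $u\in\mathcal U$, the function $f(t,x,u(t))$ is measurable in $t$ by (H3). So by Lemma 2.1(a), each control has exactly one trajectory once $\eta$ is fixed. The Pontryagin function is
$$H(t,x,p,u)=p^\top f(t,x,u).$$

\noindent\textbf{Theorem 3.1}. Let $\alpha>0$, assume (H1)--(H5), and let $(x^*,u^*)$ solve $(P)$. Then some $p\in L^1([t_0,t_f];\mathbb R^n)$ satisfies
\begin{itemize}
\item the adjoint equation
\begin{equation}
D_-^\alpha p(t)=D_xf(t,x^*(t),u^*(t))^\top p(t)\quad\mbox{a.e.},\label{adjoint}
\end{equation}
\item the transversality condition
\begin{equation}
(D_-^{\alpha-1}p)(t_f)=-\nabla g(x^*(t_f)),\label{trans}
\end{equation}
\item and, for every $v\in\mathcal U$, the maximum condition
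\begin{equation}
H(t,x^*(t),p(t),v(t))\le H(t,x^*(t),p(t),u^*(t))\quad\mbox{a.e.}\label{max}
\end{equation}
\end{itemize}
If $\Omega$ is measurable, then also
\begin{equation}
H(t,x^*(t),p(t),u^*(t))=\max_{u\in\Omega(t)}H(t,x^*(t),p(t),u)\quad\mbox{a.e.}\label{pointwise}
\end{equation}

\noindent\textbf{Proof of Theorem 3.1}

\medskip

\noindent\emph{Step 1. The adjoint variable.} Put
$$\gamma=\nabla g(x^*(t_f)),\qquad A(t)=D_xf(t,x^*(t),u^*(t)).$$
The function $A$ is measurable, as a pointwise limit of measurable difference quotients, and $|A|\le K$. By Lemma 2.1(b) there is a unique $p\in L^1$ with
\begin{equation}
p=-k_\alpha(t_f-\cdot)\,\gamma+I_-^\alpha(A^\top p).\label{pdef}
\end{equation}
Apply $I_-^{\ell-\alpha}$ and then $(-d/dt)^{\ell-1}$, where $\ell=\lceil\alpha\rceil$. By (\ref{semigroup}),
$$D_-^{\alpha-1}p(t)=-\gamma+\int_t^{t_f}A(s)^\top p(s)\,ds,$$
which gives (\ref{adjoint}) and (\ref{trans}). Next, take the scalar product of (\ref{pdef}) with $w\in L^\infty$ and integrate. By (\ref{fubini}),
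\begin{equation}
\gamma^\top d(t_f)=-\int p^\top(w-Ad)\,dt,\qquad\mbox{where }d=I_+^\alpha w.\label{duality}
\end{equation}

\noindent\emph{Step 2. One needle on each cell.} Fix $v\in\mathcal U$, and partition $[t_0,t_f]$ into disjoint intervals $E_1,\dots,E_N$ of length $T/N$. Let $u_j\in\mathcal U$ equal $v$ on $E_j$ and $u^*$ elsewhere. Let $x_j$ be its trajectory, and put
\begin{align*}
d_j(t)&=x_j(t)-x^*(t),\\
h(t)&=f(t,x^*(t),v(t))-f(t,x^*(t),u^*(t)),\\
r_j(t)&=f(t,x_j(t),u_j(t))-f(t,x^*(t),u_j(t))-A(t)d_j(t),\\
\rho_j&=g(x_j(t_f))-g(x^*(t_f))-\gamma^\top d_j(t_f).
\end{align*}
Subtracting the state equations of $x_j$ and $x^*$ gives
\begin{equation}
d_j=I_+^\alpha\big(Ad_j+r_j+\mathbf 1_{E_j}h\big).\label{increment}
\end{equation}
By (H2) we have $|Ad_j+r_j|\le K|d_j|$, and hence $|r_j|\le2K|d_j|$. By (H5) we have $|h|\le2M$. Therefore
\begin{equation}
|d_j|\le2M\,I_+^\alpha\mathbf 1_{E_j}+KI_+^\alpha|d_j|.\label{basic}
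\end{equation}
Each value of $I_+^\alpha\mathbf 1_{E_j}$ is the integral of $k_\alpha$ over a subinterval of $[0,T]$ of length at most $T/N$. It thus tends to zero as $N\to\infty$, uniformly in $j$ and $t$. Moreover,
$$\sum_jI_+^\alpha\mathbf 1_{E_j}=I_+^\alpha1\le\frac{T^\alpha}{\Gamma(\alpha+1)}.$$
Apply Lemma 2.1(c) first to (\ref{basic}), and then to the sum of (\ref{basic}) over $j$. We obtain numbers $\delta_N\to0$ such that, for all $t$,
\begin{equation}
\max_j|d_j(t)|\le\delta_N,\qquad\sum_j|d_j(t)|\le B:=\frac{2MCT^\alpha}{\Gamma(\alpha+1)}.\label{two}
\end{equation}

\noindent\emph{Step 3. Adding the inequalities.} By optimality, (\ref{duality}) and (\ref{increment}),
$$0\le g(x_j(t_f))-g(x^*(t_f))=\rho_j-\int p^\top r_j\,dt-\int_{E_j}p^\top h\,dt.$$
Summing over $j$ yields
\begin{equation}
\int p^\top h\,dt\le\sum_j|\rho_j|+\int|p|\sum_j|r_j|\,dt.\label{sum}
\end{equation}
The left side does not depend on $N$. We show that the right side tends to zero.

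Let $\varepsilon>0$. Since $g$ is differentiable at $x^*(t_f)$ and $\delta_N\to0$, for large $N$ we have $|\rho_j|\le\varepsilon|d_j(t_f)|$ for all $j$. Then $\sum_j|\rho_j|\le\varepsilon B$ by (\ref{two}). Hence $\sum_j|\rho_j|\to0$.

Now fix $t$. For the one index with $t\in E_j$, we have $|r_j(t)|\le2K\delta_N$. For every other index, $u_j(t)=u^*(t)$, so $r_j(t)$ is the first order Taylor remainder of the same map $f(t,\cdot,u^*(t))$ at the same point $x^*(t)$, with increment $d_j(t)$. The argument used for $g$ therefore gives
$$\sum_j|r_j(t)|\le2K\delta_N+\varepsilon B$$
for all $N$ beyond a threshold depending on $t$ and $\varepsilon$. Thus $\sum_j|r_j|\to0$ pointwise. Since $\sum_j|r_j|\le2KB$ and $p\in L^1$, dominated convergence applies in (\ref{sum}), and
\begin{equation}
\int p^\top h\,dt\le0.\label{integral}
\end{equation}

\noindent\emph{Step 4. The maximum condition.} Inequality (\ref{integral}) holds for every $v\in\mathcal U$, with the same $p$. Given $v$, apply it to the control which equals $v$ on the measurable set $\{p^\top h>0\}$ and $u^*$ elsewhere. This gives $\int\max(p^\top h,0)\,dt\le0$. So $p^\top h\le0$ a.e., which is (\ref{max}).

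If $\Omega$ is measurable, apply (\ref{max}) to the controls $v_i$ of Theorem 2.1. Outside a single null set it holds for all $i$. Since $H$ is continuous in $u$, (\ref{pointwise}) follows. \hfill$\square$

\medskip

\noindent\textbf{Remark 3.1}. For $\alpha=1$, condition (\ref{trans}) is the classical condition $p(t_f)=-\gamma$. It has a pointwise counterpart for every $\alpha$. Iterating (\ref{pdef}) expresses $p$ as a series whose term of index $0$ is $-k_\alpha(t_f-t)\gamma$. By (\ref{semigroup}), its term of index $i$ has norm at most $|\gamma|K^ik_{(i+1)\alpha}(t_f-t)$. For this representative of $p$,
$$\Big|\frac{p(t)}{k_\alpha(t_f-t)}+\gamma\Big|\le|\gamma|\,\Gamma(\alpha)\sum_{i\ge1}\frac{K^i(t_f-t)^{i\alpha}}{\Gamma((i+1)\alpha)}\longrightarrow0\qquad\mbox{as }t\uparrow t_f.$$
So $p(t)/k_\alpha(t_f-t)$ has the terminal value $-\nabla g(x^*(t_f))$. Being a positive multiple of $p(t)$, it satisfies the same maximum conditions.

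\section{An illustrative example}\label{sec:example}

Let $0<\alpha\le1$ and $n=m=1$, and consider the problem
\begin{align*}
\mbox{Minimize}\quad&x(1)\\
\mbox{subject to}\quad&{}^C\!D_+^\alpha x(t)=u(t),\quad x(0)=0,\quad u(t)\in\Omega(t),\quad t\in[0,1].
\end{align*}
Hypotheses (H1)--(H5) hold for any compact sets $\Omega(t)\subset[-1,1]$. The adjoint equation is $D_-^\alpha p=0$, which says that $I_-^{1-\alpha}p$ is a constant $c$. Applying $I_-^\alpha$ and differentiating, we find that its solutions are exactly
\begin{equation}
p(t)=c\,k_\alpha(1-t)\quad\mbox{a.e.},\qquad c\in\mathbb R.\label{solutions}
\end{equation}

First let $\Omega(t)=[-1,1]$. Condition (\ref{trans}) gives $c=-1$, and (\ref{pointwise}) then gives $u^*=-1$ a.e. This control is indeed optimal, because $x(1)=\int_0^1k_\alpha(1-s)u(s)\,ds$.

The terminal condition printed in \cite[Theorem 3.1]{APG} would instead require $p(1)=1$. But the maximum condition for $u^*=-1$ forces $c\le0$ in (\ref{solutions}), so no such $p$ is continuous at $1$. The proof in \cite{APG} uses the opposite sign, $p(1)=-1$. For $\alpha<1$ this is also incompatible with continuity, since (\ref{solutions}) is either zero or essentially unbounded near $1$. If no continuity is asked for, then in any problem the value $p(t_f)$ can be assigned at will without affecting (\ref{adjoint}) or (\ref{pointwise}). On that reading the printed theorem holds trivially, with $p=0$ on $[t_0,t_f)$. This is why (\ref{trans}) takes the place of the printed condition.

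Next let $S\subset[0,1]$ be a Vitali set. It is not a null set, but all its measurable subsets are null. Put $\Omega(t)=[-1,1]$ for $t\in S$ and $\Omega(t)=\{0\}$ otherwise. For each $u\in\mathcal U$, the set $\{u\ne0\}$ is a measurable subset of $S$. Hence every control vanishes a.e., and $u^*=0$ is optimal. Yet for $c\ne0$, the value $0$ does not maximize $u\mapsto c\,k_\alpha(1-t)u$ on $\Omega(t)$ at any $t\in S\setminus\{1\}$. So (\ref{pointwise}) fails for every nonzero solution of the adjoint equation, and the measurability assumption in the last assertion of Theorem 3.1 cannot be dropped.

\section{Conclusion}\label{sec:conclusion}

Under (H1)--(H5), the maximum principle of \cite{APG}, amended as in Theorem 3.1, follows from a contraction estimate, Fubini's theorem and dominated convergence. A measurable selection theorem is needed only to pass to the pointwise form. The two bounds (\ref{two}) replace the asymptotic analysis of a needle variation, and no rate of convergence of $\delta_N$ is required. The proof does not use the continuity of the derivatives in (H1) and (H2). Besides the Lipschitz bound, it uses only the differentiability of $g$ at $x^*(t_f)$ and of $f(t,\cdot,u^*(t))$ at $x^*(t)$.

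The free terminal state enters in Step 3, where each needle variation must be a competitor of the optimal process. We have not examined whether the same summation shortens the known proofs for problems with endpoint or state constraints.

\begin{thebibliography}{99}

\bibitem{APG} H. M. Ali, F. Lobo Pereira and S. M. A. Gama \newline
A new approach to the Pontryagin maximum principle for nonlinear fractional optimal control problems, Math. Methods Appl. Sci., 39 (2016), pp. 3640--3649. Our references are to the preprint arXiv:1503.07720.

\bibitem{Agrawal} O. P. Agrawal \newline
A general formulation and solution scheme for fractional optimal control problems, Nonlinear Dynamics, 38 (2004), pp. 323--337.

\bibitem{Kamocki} R. Kamocki \newline
Pontryagin maximum principle for fractional ordinary optimal control problems, Math. Methods Appl. Sci., 37 (2014), pp. 1668--1686.

\bibitem{BB} M. Bergounioux and L. Bourdin \newline
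Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, ESAIM Control Optim. Calc. Var., 26 (2020), article 35.

\bibitem{NT} F. Nda\"{\i}rou and D. F. M. Torres \newline
Pontryagin maximum principle for incommensurate fractional-orders optimal control problems, Mathematics, 11 (2023), article 4218; arXiv:2310.08604.

\bibitem{LY} P. Lin and J. Yong \newline
Controlled singular Volterra integral equations and Pontryagin maximum principle, SIAM J. Control Optim., 58 (2020), pp. 136--164; arXiv:1712.05911.

\bibitem{Rozonoer} L. I. Rozonoer \newline
L. S. Pontryagin's maximum principle in the theory of optimum systems I, Automation and Remote Control, 20 (1959), pp. 1288--1302.

\bibitem{YM1} S. Sh. Yusubov and E. N. Mahmudov \newline
Optimality conditions of singular controls for systems with Caputo fractional derivatives, J. Ind. Manag. Optim., 19 (2023), pp. 246--264.

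\bibitem{YM2} S. Sh. Yusubov and E. N. Mahmudov \newline
Some necessary optimality conditions for systems with fractional Caputo derivatives, J. Ind. Manag. Optim., 19 (2023), pp. 8831--8850.

\bibitem{GM} J. J. Gasimov and N. I. Mahmudov \newline
Necessary first and second order optimality conditions for a fractional order differential equation with state delay, preprint arXiv:2401.13813 (2024).

\bibitem{Bielecki} A. Bielecki \newline
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III, 4 (1956), pp. 261--264.

\bibitem{Lyubushin} A. A. Lyubushin \newline
On the application of modifications of the method of successive approximations for solving optimal control problems, USSR Comput. Math. Math. Phys., 22, No. 1 (1982), pp. 29--34.

\bibitem{KST} A. A. Kilbas, H. M. Srivastava and J. J. Trujillo \newline
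Theory and Applications of Fractional Differential Equations, North-Holland Mathematics Studies, 204, Elsevier, Amsterdam (2006).

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets \newline
Variational Analysis, Grundlehren der mathematischen Wissenschaften, 317, Springer, Berlin (1998).

\end{thebibliography}

\end{document}
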